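\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\Alg{\mathsf{Alg}}
\def\R{\mathbb{R}}
\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Nc{{\cal N}}
\def\eps{\varepsilon}
\def\rb{\bar{\rho}}
\def\one{\mathbf{1}}

\begin{document}

\title{Reducing Exact Support Recovery to Screening\\ Under Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Screening asks only for a list that is likely to contain the important variables of a sparse regression, and so it appears much easier than support recovery. We reduce recovery to screening. Let the design have independent standard Gaussian entries, let the noise be Gaussian with variance $\sigma^2$, and let the sparsity be $k=p^{\theta+o(1)}$ with $0<\theta<1$. Consider any algorithm that uses $n\gg k$ samples and, for all $(k+1)$-sparse vectors in a somewhat larger dimension, retains each variable of magnitude at least $b$ more often than a random list would. Let $\mu\le\sqrt{2\log(p/k)}$ be its advantage on the normal quantile scale, and suppose $\mu\ge p^{-o(1)}$. Using it as a black box, we recover the support up to $o(k)$ errors from $(1+\eps)n$ samples, provided the non-zero entries exceed $(1+\eps)b\sqrt{2\log(p/k)}/\mu$. The constant is optimal. Recovery is exact if the entries also exceed $\sigma(\sqrt{2\log p}+\sqrt{2\log k})/\sqrt n$. If the conjectured computational threshold for recovery is correct, it follows that polynomial-time screening to a list of size $L$, with $2k\le L=o(p)$, needs asymptotically $2k\log(p/k)+2(\sigma/b)^2\log(p/L)$ samples. We attain this number unconditionally. For Gaussian designs with unknown covariance we give a second reduction. It needs a screening algorithm that tolerates small changes of the covariance, and its loss in signal strength is proportional to $\sqrt n$.
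\end{abstract}

\begin{IEEEkeywords}
Screening, Variable Selection, Multiple Grouping, Randomized Algorithms, Computational Thresholds, Noise Stability
\end{IEEEkeywords}

\section{Introduction}

Let $\beta^*\in\R^p$ have at most $k$ non-zero entries. Write $S^*$ for its support and $\beta_{\min}$ for its smallest non-zero magnitude. We observe a design matrix $X$ and the response
\begin{equation}
y=X\beta^*+w\,,\qquad w\sim\Nc(0,\sigma^2I)\,, \label{eq:model}
\end{equation}
where $\sigma>0$ and $w$ is independent of $X$. Except in Section~\ref{sec:corr}, the entries of $X$ are independent standard Gaussians.

\emph{Support recovery} is the task of finding $S^*$. \emph{Screening} is the task of finding a list of variables, possibly much longer than $k$, that is likely to contain the members of $S^*$. In gene expression studies, for example, one screens first and studies the survivors afterwards. This practice rests on the expectation that screening remains feasible when recovery is not.

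Vats~\cite{vats} introduced Multiple Grouping (MuG), which shortens the list by running a selection algorithm on many random groupings of the variables, and asked whether such repetition can reach exact recovery. In this paper, we study that question for an arbitrary screening algorithm: if it does slightly better than a random list, can repeated calls on the same data find $S^*$? A positive answer turns every barrier to recovery into a barrier to screening.

The obvious approaches fail. The algorithm cannot simply be rerun on the survivors, since they no longer have the distribution for which it was designed. Fresh samples in each round can cost a factor of $\log p$, which is the entire gap between the known efficient and inefficient recovery methods.

\subsection{Main Contributions}

\noindent\textbf{From Screening to Recovery:} Suppose an algorithm keeps a fraction $\alpha$ of the variables and keeps each variable of magnitude at least $b$ with probability $\pi$. Its advantage is $\mu=\Phi^{-1}(\pi)-\Phi^{-1}(\alpha)$, where $\Phi$ is the standard normal distribution function. The values $\alpha=0.5$ and $\pi=0.51$ are allowed. For $k=p^{\theta+o(1)}$ and $n\gg k$, Theorem~\ref{thm:main} converts such an algorithm into one that makes $o(k)$ errors whenever
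\[
\beta_{\min}\ge(1+\eps)\,b\,\sqrt{2\log(p/k)}\,/\,\mu\,.
\]
The conversion uses $(1+\eps)n$ samples and $p^{1+o(1)}$ calls, each on a problem with extra null variables and at most one extra non-zero entry. The constant cannot be improved. A final step gives exact recovery above the classical threshold $\sigma(\sqrt{2\log p}+\sqrt{2\log k})/\sqrt n$.

\smallskip
\noindent\textbf{Sample Complexity of Screening:} Efficient recovery is conjectured to need $2(k+\sigma^2/\beta_{\min}^2)\log(p/k)$ samples. Under this conjecture, and with $b/\sigma$ polynomially bounded above and below, Theorem~\ref{thm:threshold} shows that no efficient algorithm can guarantee a constant advantage from fewer than $(1-\eps)2k\log(p/k)$ samples. For lists of size $2k\le L=o(p)$, it identifies the threshold for efficient screening as $2k\log(p/k)+2(\sigma/b)^2\log(p/L)$. Only the lower bound uses the conjecture.

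\smallskip
\noindent\textbf{Unknown Correlations:} Theorem~\ref{thm:corr} gives exact recovery from $(1+\eps)n$ samples when the rows of $X$ have an unknown invertible covariance. Here the screening algorithm must also work for nearby covariances and logarithmically many extra non-zero entries, and the loss in signal strength is proportional to $\sqrt n$.

\subsection{Related Work}

Guarantees for screening are usually proved for a specific rule, such as marginal correlation~\cite{fanlv}, a least squares projection~\cite{holp}, or the group Lasso~\cite{vats}. The limits of recovery are studied in~\cite{wainwright,genovese,butucea,nt}, and nearly linear time methods in~\cite{chen}. Evidence for a computational barrier to recovery comes from the geometry of the likelihood~\cite{gz}, from message passing~\cite{rxz}, and from low-degree polynomials~\cite{bandeira}. Reductions from other hard problems to sparse regression appear in~\cite{buhai,gupte}. We are not aware of an earlier reduction from recovery to screening that preserves the sample size. The closest result in spirit is the equivalence between weak and strong forms of the planted clique conjecture~\cite{hs}.

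Aggregating randomized runs of a selector is the idea behind Bolasso~\cite{bach}, stability selection~\cite{mb,ss}, and MuG. Synthetic null variables are used in~\cite{trex}, and Gaussian mirrors~\cite{mirror} split a column in two with added noise. Both aim to control false discoveries. We borrow these devices. Our procedure differs from the algorithm of~\cite{vats}: it groups each variable with a synthetic one, it counts survivals instead of intersecting, and it is not tuning-free.

The analysis rests on two lemmas. Lemma~\ref{lem:pair} extends Borell's noise stability bound~\cite{borell85} to an algorithm that sees both halves of a split column. Lemma~\ref{lem:sketch} is an analogue of reverse hypercontractivity~\cite{borell82,mos} for random projections of a sample, and its proof adapts Neveu's martingale method~\cite{neveu}. Our last step, from approximate to exact recovery, is a cross-fitted form of the debiasing in~\cite{nt}. The algorithm in Theorem~\ref{thm:threshold}(b) is a distilled conditional randomization test~\cite{dcrt} built on the square-root Lasso~\cite{belloni}. The power of similar tests is computed in~\cite{jm,wj}.

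\subsection{Paper Organization}

\begin{itemize}
\item Section~\ref{sec:overview} describes the reduction.
\item Section~\ref{sec:main} states its guarantee.
\item Section~\ref{sec:threshold} derives the sample complexity of efficient screening.
\item Section~\ref{sec:corr} treats correlated designs.
\item Sections~\ref{sec:ext} and~\ref{sec:sum} give open problems and a summary. The proofs are in the appendices.
\end{itemize}

\section{Overview of the Reduction}
\label{sec:overview}

Let $\Alg$ be a possibly randomized algorithm that takes an $n\times P$ design and a response and returns a list of columns. Put $M=P-p+1$. Fix $\rho\in(0,1)$ and let $\rb=\sqrt{1-\rho^2}$. We group the column $X_j$ with a fresh vector $G\sim\Nc(0,I_n)$ and rotate the pair:
\begin{equation}
V=\rho X_j+\rb\,G\,,\qquad V'=\rb\,X_j-\rho\,G\,. \label{eq:split}
\end{equation}
The vectors $V$ and $V'$ are independent standard Gaussians, and $X_j=\rho V+\rb V'$. Replacing $X_j$ by both of them therefore gives another instance of~(\ref{eq:model}) with the same $y$, in which they have coefficients $\rho\beta_j^*$ and $\rb\beta_j^*$. We call $V$ the \emph{probe}. Algorithm~\ref{alg:main} hides the pair among synthetic columns and measures how often $\Alg$ retains the probe.

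\begin{algorithm}[ht]
\caption{Recovery From Screening}
\label{alg:main}
Input: $(X,y)$ with $N>n$ rows, and parameters $\rho,\tau,K,T$.
\begin{itemize}
\item For $t=1,\ldots,T$, draw a uniformly random $n\times N$ matrix $U_t$ with orthonormal rows and form the \emph{sketch} $(X^t,y^t)=(U_tX,U_ty)$.
\item For each $t$ and each $j=1,\ldots,p$, repeat the following $K$ times independently.
\begin{itemize}
\item Draw distinct indices $I,I'$ uniformly from $\{1,\ldots,M\}$.
\item Split $X^t_j$ into $(V_I,V_{I'})$ by~(\ref{eq:split}). Draw every other $V_i$ from $\Nc(0,I_n)$.
\item Run $\Alg$ on the design $[X^t_{-j},V_1,\ldots,V_M]$ and the response $y^t$.
\end{itemize}
\item Let $\widehat h_{tj}$ be the fraction of these $K$ runs that retain $V_I$.
\item Return $\widehat S=\{j:\max_t\widehat h_{tj}\ge\tau\}$.
\end{itemize}
\end{algorithm}

\noindent\textbf{Choosing $\rho$:} Some null variables look important by accident. A small $\rho$ makes the probe forget such accidents, but it also weakens a true coefficient. We take $\rho$ about as large as possible subject to only $o(k)$ null variables passing.

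\smallskip
\noindent\textbf{Choosing $M$:} The column $V'$ must stay in the design for the model to hold, so $\Alg$ could in principle reassemble $X_j$. A large pool of synthetic columns prevents this, because $\Alg$ cannot tell which null columns are partners.

\smallskip
\noindent\textbf{Choosing the Sketches:} A weak algorithm may be useless on most data sets. We show that, with high probability, a slightly larger data set has many sketches on which it is useful. Subsampling the rows would not do this. If success requires a row of a type that occurs with probability $1/n$, then with probability about $e^{-N/n}$ no subsample succeeds.

\section{High-Dimensional Consistency}
\label{sec:main}

Fix $\theta\in(0,1)$ and $\eps\in(0,1]$. All other parameters may depend on $p$, and limits are taken along any sequence $p\to\infty$ with
\[
k=p^{\theta+o(1)}\,,\qquad n/k\to\infty\,,\qquad n\le p^{O(1)}\,,\qquad 2p\le P\le p^{O(1)}\,.
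\]
Running time counts real arithmetic operations and Gaussian draws. Let $\ell=\sqrt{2\log(p/k)}$. We use the following conditions.

\begin{enumerate}[({A}1)]
\item $\Alg$ always returns at most $L$ variables. We write $\alpha=L/M$.
\item For every $(k+1)$-sparse $\beta\in\R^P$ and every $j$ with $|\beta_j|\ge b$, $\Alg$ retains $j$ with probability at least $\pi$ when given $n$ samples from~(\ref{eq:model}) with coefficient vector $\beta$.
\item $\Phi^{-1}(\pi)-\Phi^{-1}(\alpha)\ge\mu$, where $p^{-o(1)}\le\mu\le\ell$ and $\min\{\pi,1-\pi\}\ge p^{-o(1)}$.
\item $\beta_{\min}\ge(1+\eps)\,b\,\ell/\mu$.
\end{enumerate}

With $u=\Phi^{-1}(\pi)$, define $\delta=\frac15\left[\pi-\Phi(u-\eps\mu/4)\right]$ and $\eta=\frac12(\delta/\log^3p)^{16/\eps}$, and choose
\begin{equation}
\rho=\frac{\mu}{(1+\eps)\ell}\,,\qquad \tau=\pi-2\delta\,,\qquad K=\left\lceil\frac{2\log p}{\delta^2}\right\rceil,\qquad T=\left\lceil\frac{\log p}{\eta}\right\rceil. \label{eq:param}
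\end{equation}

\begin{theorem}[Recovery From Screening]
\label{thm:main}
Assume (A1)--(A4) and let $N=\lceil(1+\eps)n\rceil$ samples be available. The following hold with probability tending to one, uniformly in $\beta^*$.
\begin{enumerate}[(a)]
\item The output of Algorithm~\ref{alg:main} satisfies $|\widehat S\,\triangle\,S^*|\le k/\log^2p$.
\item If also $\beta_{\min}\ge\sigma(\sqrt{2\log p}+\sqrt{2\log k})/\sqrt n$, then the refinement in Appendix~\ref{app:main} returns exactly $S^*$.
\end{enumerate}
Both procedures make $p^{1+o(1)}$ calls to $\Alg$ and otherwise run in polynomial time.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}[Assumption (A1)]
If $P=\lceil p\log p\rceil$, then $\alpha$ is asymptotically the retained fraction $L/P$. Also $\log(P/k)\sim\log(p/k)$, so the larger dimension does not move any threshold discussed here.
\end{remark}

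\begin{remark}[Assumption (A2)]
We use (A2) only for vectors obtained by splitting one entry of $\beta^*$. These have the same Euclidean norm as $\beta^*$. If $\mu\le\ell/\sqrt2$, all their non-zero entries have magnitude at least $b$. In that case it suffices that $\Alg$ has the usual sure screening property for such vectors. One can always lower $\mu$ to $\ell/\sqrt2$, at a cost of at most $\sqrt2$ in (A4).
\end{remark}

\begin{remark}[Assumption (A4)]
Remark~\ref{rem:opt} shows that the constant in (A4) is optimal for part (a). The extra condition in part (b) is the threshold for exact recovery under an orthogonal design~\cite{genovese,butucea}. It implies (A4) whenever $b\le\sigma\mu/\sqrt n$ and $\eps$ is small in terms of $\theta$. Thus an algorithm that matches the power of an oracle $z$-test at a single operating point already yields exact recovery at that threshold.
\end{remark}

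\section{Sample Complexity of Screening}
\label{sec:threshold}

The following conjecture says that the threshold of message passing~\cite{rxz} cannot be beaten in polynomial time; see also~\cite{gz,bandeira}. It concerns recovery alone, and it is unproved.

\smallskip
\begin{enumerate}
\item[(H)] Let $k=p^{\theta+o(1)}$ and $p^{-O(1)}\le B/\sigma\le p^{O(1)}$. Suppose $N\le(1-c)\,2(k+\sigma^2/B^2)\log(p/k)$ for a fixed $c>0$. Then no polynomial-time algorithm with $N$ samples achieves $|\widehat S\triangle S^*|=o(k)$ with probability tending to one, uniformly over $k$-sparse $\beta^*$ with $\beta_{\min}\ge B$.
\end{enumerate}
\smallskip

Fix $\pi,\eps\in(0,1)$, and let $k=P^{\theta+o(1)}$ and $P^{-O(1)}\le b/\sigma\le P^{O(1)}$. We say that an algorithm \emph{screens} if it returns at most $L$ variables and satisfies (A2) for $k$-sparse vectors. Define
\begin{equation}
\mu_0=\min\left\{\Phi^{-1}(\pi)-\Phi^{-1}(L/P),\ \sqrt{2\log(P/k)}\right\},\qquad
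n^*=2k\log\frac Pk+\frac{\sigma^2\mu_0^2}{b^2}\,.
\end{equation}

\begin{theorem}[Threshold for Efficient Screening]
\label{thm:threshold}
\mbox{}
\begin{enumerate}[(a)]
\item Assume (H). If $\liminf\mu_0>0$ and $n\le(1-\eps)n^*$, then no polynomial-time algorithm screens.
\item If $2k\le L=o(P)$ and $n\ge(1+\eps)n^*$, then a polynomial-time algorithm screens for all large $P$. In this range $\mu_0^2=(2+o(1))\log(P/L)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:threshold}.
\end{IEEEproof}

\begin{remark}[Discussion]
The first term of $n^*$ is the number of samples that $\ell_1$ minimization needs without noise. The second is the cost of testing one coefficient when all others are known. A longer list reduces only the second term. Under (H), even an algorithm that keeps half the variables and has power $0.51$ must pay the first term in full.
\end{remark}

\begin{remark}[Optimality of Theorem~\ref{thm:main}]
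\label{rem:opt}
Take $P=2p$, $4k\le L=o(p)$, $\pi$ fixed, and $n/(k\log p)\to\infty$. Part (b) supplies an algorithm satisfying (A1)--(A3) with $\mu\sim\mu_0$ and $b=(1+\eps)\sigma\mu/\sqrt n$. For it, (A4) reads $\beta_{\min}\ge(1+\eps)^2\sigma\ell/\sqrt n$. On the other hand, if $N\beta_{\min}^2\le2\sigma^2\log(p/k-1)$, every estimator makes at least $(1/8-o(1))k$ errors in expectation on some $\beta^*$~\cite[Prop.~3.1]{nt}. The conclusion of Theorem~\ref{thm:main}(a) gives $o(k)$ expected errors once outputs larger than $2k$ are replaced by the empty set. Hence the factor $1+\eps$ in (A4) cannot be replaced by a constant below one for all $\eps$. This argument does not use (H).
\end{remark}

\section{Correlated Designs}
\label{sec:corr}

Now let the rows of $X$ be independent draws from $\Nc(0,\Sigma)$. The matrix $\Sigma$ is unknown. We know only a number $s>0$ such that each variable has conditional variance at least $s^2$ given the others, that is, $(\Sigma^{-1})_{jj}\le s^{-2}$ for all $j$. Let $\Sigma_0=\Sigma\oplus I_{P-p}$.

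The pair in~(\ref{eq:split}) can no longer be hidden, because its correlations with the other columns reveal it. Instead we add a small multiple of $r$ synthetic columns to $X_j$. These columns acquire non-zero coefficients exactly when $\beta_j^*\ne0$.

\begin{theorem}[Unknown Covariance]
\label{thm:corr}
Let $p\ge2$, $\eps\in(0,1]$ and $\gamma\in[1/p,1]$. Let the integers $r,n,P$ satisfy
\[
r\ge\frac{300\log p}{\eps\gamma^2}\,,\qquad n\ge\frac{4\gamma^2r}{\eps^2}\,,\qquad P\ge p+r\,.
\]
Suppose $\Alg$ uses $n$ samples and returns at most $\alpha(P-p)$ variables. Suppose it retains each variable of magnitude at least $b$ with probability at least $\alpha+\gamma$, for every $(k+r)$-sparse vector and every Gaussian design whose covariance $\Sigma'$ satisfies $(1-\eps)\Sigma_0\preceq\Sigma'\preceq(1+\eps)\Sigma_0$. If
\[
\beta_{\min}\ge\frac{b\sqrt{8n}}{\gamma s}\,,
\]
then $S^*$ can be found with probability at least $1-3/p$ from $\lceil(1+\eps)n\rceil$ samples. The procedure makes $p^{O(1/\eps)}$ calls to $\Alg$, does polynomial work per call, and does not use $\Sigma$.
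\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:corr}.
\end{IEEEproof}

\begin{remark}[Average Error Rates]
The proof uses only the average power over the $r$ synthetic columns. It is therefore enough that $\Alg$ misses at most $(1-\alpha-\gamma)r$ true variables in expectation. Guarantees on the false negative rate, the measure used in~\cite{vats}, are of this form.
\end{remark}

\section{Extensions and Future Research}
\label{sec:ext}

\noindent\textbf{Correlated Designs:} We do not know whether the factor $\sqrt n$ in Theorem~\ref{thm:corr} can be made logarithmic.

\smallskip
\noindent\textbf{Other Distributions:} Splitting and sketching both rely on rotation invariance. Discrete designs, such as genotypes, need another way to generate valid instances from one data set.

\smallskip
\noindent\textbf{Very High Power:} If $1-\pi$ is polynomially small, Theorem~\ref{thm:main} applies after lowering $\pi$, but this wastes part of the advantage. The best factor in (A4) for that range is open.

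\section{Summary}
\label{sec:sum}

Under independent Gaussian designs with polynomial sparsity, a screening algorithm that reliably beats a random list can be turned into a recovery algorithm with almost the same sample size. The price is a factor $\sqrt{2\log(p/k)}/\mu$ in signal strength, which is optimal for approximate recovery. Given the conjectured threshold for recovery, this determines the threshold for efficient screening. A version with a larger loss in signal strength holds for unknown covariance.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $(\xi,\zeta)$ be jointly Gaussian, each standard normal, with correlation $\rho$. Define
\[
\Lambda_\rho(\alpha,q)=\Pr\left(\xi\ge\Phi^{-1}(1-\alpha),\ \zeta\ge\Phi^{-1}(1-q)\right).
\]

\begin{lemma}[\cite{borell85}]
\label{lem:borell}
Let $V,V'$ be independent standard Gaussian vectors in $\R^d$. If ${\cal A},{\cal B}\subseteq\R^d$ have Gaussian measures at most $\alpha$ and $q$, then $\Pr(V\in{\cal A},\ \rho V+\rb V'\in{\cal B})\le\Lambda_\rho(\alpha,q)$.
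\end{lemma}

The next lemma controls the null variables. It assumes nothing about the algorithm beyond its list size.

\begin{lemma}[Hidden Pair]
\label{lem:pair}
Let $V_1,\ldots,V_M$ be independent standard Gaussian vectors in $\R^n$. Let ${\cal K}\subseteq\{1,\ldots,M\}$ be a randomized function of them with $|{\cal K}|\le\alpha M$. Let $(I,I')$ be a uniform pair of distinct indices, independent of the vectors and of ${\cal K}$. For every ${\cal B}\subseteq\R^n$ of Gaussian measure $q$,
\[
\Pr\left(I\in{\cal K},\ \rho V_I+\rb V_{I'}\in{\cal B}\right)\le\Lambda_\rho(\alpha,q)+\sqrt{\frac q{M-1}}\,.
\]
\end{lemma}
\begin{IEEEproof}
Let $g(v)=\Pr(\rho v+\rb V'\in{\cal B})$ and $\widehat g_i=\frac1{M-1}\sum_{l\ne i}\one_{\cal B}(\rho V_i+\rb V_l)$. Averaging over $(I,I')$ shows that the probability equals $\E\frac1M\sum_{i\in{\cal K}}\widehat g_i$. Given $V_i$, the quantity $\widehat g_i$ is an average of $M-1$ independent indicators with mean $g(V_i)$. Therefore
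\[
\E(\widehat g_i-g(V_i))^2\le\frac{\E g(V_i)}{M-1}=\frac q{M-1}\,,
\]
and replacing each $\widehat g_i$ by $g(V_i)$ changes the expectation by at most $\sqrt{q/(M-1)}$.

Define $a(v)=\frac1M\sum_i\Pr(i\in{\cal K}\mid V_i=v)\in[0,1]$. Then $\E a(V)\le\alpha$ and
\[
\E\frac1M\sum_{i\in{\cal K}}g(V_i)=\E\left[a(V)\one_{\cal B}(\rho V+\rb V')\right].
\]
This is at most $\Lambda_\rho(\alpha,q)$, by Lemma~\ref{lem:borell} applied in $\R^{n+1}$ to $\{(v,x):\Phi(x)\le a(v)\}$ and ${\cal B}\times\R$.
\end{IEEEproof}

The last lemma controls the true variables. Its bound does not depend on the number of columns.

\begin{lemma}[Sketching]
\label{lem:sketch}
Let $Z$ have $N$ independent rows from a common centered Gaussian distribution. Let $\kappa,\gamma,q\in(0,1)$ and $n\le(1-\kappa)N$. Let $U$ be an independent, uniformly random $n\times N$ matrix with orthonormal rows, and let $f$ take values in $[0,1]$ with $\E f(UZ)\ge\gamma$. Put $\eta=\frac12(\gamma q)^{4/\kappa}$. If $\kappa^{-1}e^{-\kappa^2N/8}<\eta$, then
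\[
\Pr\left(\E[f(UZ)\mid Z]\le\eta\right)<q\,.
\]
\end{lemma}
\begin{IEEEproof}
A square root of the covariance acts on the right of $Z$ and can be absorbed into $f$, so we may assume $Z$ has independent standard entries. Let $g(Z)$ be the indicator of the event in the statement, and suppose $\E g(Z)\ge q$. We have $g(OZ)=g(Z)$ for every orthogonal $O$. Let $\Pi$ extract the first $n$ rows. Replacing $Z$ by $OZ$ with $O$ uniform gives
\begin{equation}
\E[f(\Pi Z)g(Z)]=\E[f(UZ)g(Z)]\le\eta\,. \label{eq:upper}
\end{equation}

Let $(Z_t)_{0\le t\le1}$ be a matrix Brownian motion with $Z_1=Z$. Let $F_t$ and $G_t$ be the conditional expectations of $f(\Pi Z)$ and $g(Z)$ given the path up to time $t$. These are martingales in $[0,1]$, and for $t<1$ they are smooth functions of $Z_t$. Denote their gradients by $A_t$ and $C_t$, and use the Frobenius norm. The matrix $A_t$ vanishes outside the first $n$ rows. By It\^o's isometry, $\int_0^1\E\|A_t\|^2dt\le\frac14$ and $\int_0^1\E\|C_t\|^2dt\le\frac14$.

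We first show that $C_t$ is rarely concentrated on those rows. The invariance of $g$ implies that $C_t$ has the same law as $OC_t$, with $O$ uniform and independent. For a fixed $C\ne0$, the singular value decomposition writes $\|\Pi OC\|^2/\|C\|^2$ as a convex combination of $\mathrm{Beta}(n/2,(N-n)/2)$ variables. Each has mean $n/N\le1-\kappa$ and is sub-Gaussian with variance proxy $1/(2N+4)$~\cite{marchal}. By Jensen's inequality the same holds for the combination, so it exceeds $1-\kappa/2$ with probability at most $e^{-\kappa^2N/4}$. Thus the event $E_t=\{\|\Pi C_t\|^2>(1-\kappa/2)\|C_t\|^2\}$ satisfies
\begin{equation}
\E\left[\one_{E_t}\|C_t\|^2\right]\le e^{-\kappa^2N/4}\,\E\|C_t\|^2\,. \label{eq:spread}
\end{equation}

Let $\nu=4/\kappa$. By It\^o's formula and the arithmetic-geometric mean inequality, the drift of $(F_tG_t)^\nu$ is
\begin{align*}
&\tfrac{\nu(\nu-1)}2\left(F_t^{\nu-2}G_t^\nu\|A_t\|^2+F_t^\nu G_t^{\nu-2}\|C_t\|^2\right)+\nu^2(F_tG_t)^{\nu-1}\langle A_t,C_t\rangle\\
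&\qquad\ge\nu(F_tG_t)^{\nu-1}\|A_t\|\left[(\nu-1)\|C_t\|-\nu\|\Pi C_t\|\right].
\end{align*}
Outside $E_t$ this is non-negative, since $\sqrt{1-\kappa/2}\le1-1/\nu$. On $E_t$ it is at least $-\nu\|A_t\|\|C_t\|$. Integrate over time, using bounded convergence at $t=1$. The Cauchy--Schwarz inequality and~(\ref{eq:spread}) give
\[
\E[F_1G_1]\ge\E(F_1G_1)^\nu\ge(\gamma q)^\nu-\frac\nu4e^{-\kappa^2N/8}>\eta\,,
\]
which contradicts~(\ref{eq:upper}).
\end{IEEEproof}

\subsection{Proof of Part (a)}

By (A3), $|u|=o(\ell)$. If $\phi$ is the normal density, then $5\delta\ge\min\{\eps\mu/4,1\}\,\phi(|u|+1)\ge p^{-o(1)}$. Hence $K$, $T$ and $1/\eta$ are $p^{o(1)}$, and the number of calls is $pKT=p^{1+o(1)}$.

For a data set $D$ with $n$ rows, let $h_j(D)$ be the probability that one run for variable $j$ retains the probe. Put $h_{tj}=h_j(X^t,y^t)$. By Hoeffding's inequality, with probability at least $1-2Tp^{-3}$,
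\begin{equation}
|\widehat h_{tj}-h_{tj}|<\delta\quad\text{for all }t,j\,. \label{eq:mc}
\end{equation}
Note that each sketch, taken alone, consists of $n$ samples from~(\ref{eq:model}).

\smallskip
\noindent\emph{Null variables.} Let $q=k/(pT\log^3p)$ and $z=\Phi^{-1}(1-q)$, so that $z=(1+o(1))\ell$. We first bound $\Lambda_\rho(\alpha,q)$. For large $p$, the event $\zeta\le(1+\eps/4)z$ implies $\rho\zeta\le(1-\eps/3)\mu$. On that event, since $\Phi^{-1}(\alpha)\le u-\mu$,
\[
\Pr\left(\xi\ge\Phi^{-1}(1-\alpha)\mid\zeta\right)\le\Phi\left(\frac{u-\eps\mu/3}{\rb}\right)\le\Phi(u-\eps\mu/4)=\pi-5\delta\,.
\]
The second inequality is immediate if $u\le\eps\mu/3$. Otherwise $\mu=o(\ell)$, so $\rho\to0$, and dividing by $\rb$ increases the argument by at most $u\rho^2=o(\mu)$. Moreover,
\[
\Pr\left(\zeta>(1+\eps/4)z\mid\zeta\ge z\right)\le e^{-\eps z^2/4}=o(\delta)\,,
\]
and $q(M-1)\ge qp=p^{\theta+o(1)}$. For large $p$ we conclude that
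\begin{equation}
\Lambda_\rho(\alpha,q)+\sqrt{\frac q{M-1}}<(\pi-3\delta)\,q\,. \label{eq:gap}
\end{equation}

Let $j\notin S^*$ and condition on $(X^t_{-j},y^t)$. The column $X^t_j$ is still standard Gaussian. So $V_1,\ldots,V_M$ are independent standard Gaussians, independent of $(I,I')$, and $X^t_j=\rho V_I+\rb V_{I'}$. Suppose the values of $X^t_j$ for which $h_{tj}\ge\pi-3\delta$ had measure at least $q$, and let ${\cal B}$ be a subset of them of measure exactly $q$. Then
\[
\Pr(V_I\text{ is retained},\ X^t_j\in{\cal B})\ge(\pi-3\delta)q\,,
\]
contradicting Lemma~\ref{lem:pair} and~(\ref{eq:gap}). The expected number of $j\notin S^*$ with $\max_th_{tj}\ge\pi-3\delta$ is therefore at most $pTq=k/\log^3p$.

\smallskip
\noindent\emph{True variables.} Let $j\in S^*$. Given $(I,I')$, the input to $\Alg$ follows~(\ref{eq:model}) with a $(k+1)$-sparse vector. The probe has coefficient $\rho\beta^*_j$, of magnitude at least $b$ by (A4). So $\E h_{tj}\ge\pi$ by (A2), and since $h_{tj}\le1$, we get $\Pr(h_{tj}\ge\pi-\delta)\ge\delta$.

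Apply Lemma~\ref{lem:sketch} to $Z=[X,y]$ and $f=\one\{h_j\ge\pi-\delta\}$, with parameters $(\kappa,\gamma,q)=(\eps/4,\delta,\log^{-3}p)$. Its hypotheses hold for large $p$ whenever $N\ge(1+\eps/2)n$, because $N\ge k$ and $\eta\ge p^{-o(1)}$. The sketches are independent given $Z$, so
\[
\Pr\left(\max_th_{tj}<\pi-\delta\right)\le\frac1{\log^3p}+(1-\eta)^T\le\frac2{\log^3p}\,.
\]

Under~(\ref{eq:mc}), each element of $\widehat S\triangle S^*$ is of one of the two exceptional kinds just counted. Their expected total is at most $3k/\log^3p$, and Markov's inequality proves part (a).

\subsection{Proof of Part (b)}

Let $J=\lceil8/\eps\rceil$ and $m=\lfloor N/J\rfloor$. Choose $J$ disjoint folds of $m$ rows, indexed cyclically. For each $i$ we build an estimate $\widehat\beta^{\,i}$ that does not use fold $i$.

First, run Algorithm~\ref{alg:main} on the rows outside folds $i$ and $i+1$. There are at least $(1+\eps/2)n$ of them, so the proof of part (a) applies. Condition on an output $A$ with $|A|\le2k$ and $|S^*\setminus A|\le k/\log^2p$.

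Second, let $(X,y,w)$ refer to fold $i+1$, and project it onto the orthogonal complement of the range of $X_A$. This gives $m-|A|\ge m/2$ samples from~(\ref{eq:model}) with the vector $\beta^*_{A^c}$. We use the standard bound that, from $m'\ge Ck'\log p$ such samples, the Lasso with penalty of order $\sigma\sqrt{\log p/m'}$ estimates a $k'$-sparse vector with squared error $O(\sigma^2k'\log p/m')$, with probability tending to one~\cite{negahban}. With $k'=k/\log^2p$, the error $\Delta=\widehat\beta^{\,i}_{A^c}-\beta^*_{A^c}$ satisfies $\|\Delta\|=o_\Pr(\sigma)$.

Now set $\widehat\beta^{\,i}_A=X_A^+(y-X_{A^c}\widehat\beta^{\,i}_{A^c})$, whose error is $X_A^+(w-X_{A^c}\Delta)$. Given $X_A$, the components of $(X_{A^c},w)$ in its range are independent of $\Delta$. The mean squared error given $(X_A,\Delta)$ is thus $(\sigma^2+\|\Delta\|^2)\,\mathrm{tr}(X_A^TX_A)^{-1}$. The trace has mean $|A|/(m-|A|-1)\to0$. Hence $\|\widehat\beta^{\,i}-\beta^*\|=o_\Pr(\sigma)$.

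Third, write $(X^{(i)},y^{(i)},w^{(i)})$ for fold $i$ and define
\begin{align*}
\widetilde\beta&=\frac1J\sum_i\left[\widehat\beta^{\,i}+\frac1mX^{(i)T}\big(y^{(i)}-X^{(i)}\widehat\beta^{\,i}\big)\right]\\
&=\beta^*+\frac1{Jm}\sum_iX^{(i)T}w^{(i)}+\frac1J\sum_i\left(\frac1mX^{(i)T}X^{(i)}-I\right)(\beta^*-\widehat\beta^{\,i})\,.
\end{align*}
Since $\widehat\beta^{\,i}$ is independent of fold $i$, Bernstein's inequality and a union bound show that the last term is $o_\Pr(\sigma\sqrt{\log p/n})$ in the maximum norm. Given the noise, the coordinates of the middle term are centered Gaussians with variance $(1+o_\Pr(1))\sigma^2/N$. So, with probability tending to one, $|\widetilde\beta_j-\beta_j^*|$ is at most $(1+o(1))\sigma\sqrt{2\log p/N}$ for all $j$, and at most $(1+o(1))\sigma\sqrt{2\log k/N}$ for $j\in S^*$. Because $N\ge(1+\eps)n$, the set $\{j:|\widetilde\beta_j|>\sigma\sqrt{2\log p/n}\}$ then equals $S^*$.

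\section{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

\subsection{Proof of Part (a)}

Suppose a polynomial-time algorithm screens. It can ignore extra rows, so we may take $n=\lfloor(1-\eps)n^*\rfloor$, and then $n/k\to\infty$. Let $p=\lfloor P/\log P\rfloor$. Then $\alpha=(1+o(1))L/P$ and $\ell^2\sim2\log(P/k)$, so (A3) holds with some $\mu=(1-o(1))\mu_0$.

Apply Theorem~\ref{thm:main}(a) with $k-1$ and $\eps/4$ in place of $k$ and $\eps$. It gives a polynomial-time algorithm that makes $o(k)$ errors from $N=\lceil(1+\eps/4)n\rceil$ samples whenever $\beta_{\min}\ge B=(1+\eps/4)b\ell/\mu$. But
\[
\frac N{(k-1+\sigma^2/B^2)\,\ell^2}\le(1+o(1))(1-\eps)(1+\eps/4)^3\le e^{-\eps/4}+o(1)\,,
\]
which contradicts (H).

\subsection{Proof of Part (b)}

We use Gordon's comparison inequality in the following form.

\begin{lemma}[\cite{gordon,toh}]
\label{lem:gordon}
Let the matrix $G$ and the vectors $g,h$ have independent standard Gaussian entries. For $a$ and $x$ ranging over compact sets and $\psi$ continuous,
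\[
\Pr\Big(\min_a\max_x\,[x^TGa+\psi(a)]<0\Big)\le2\,\Pr\Big(\min_a\max_x\,\big[\|a\|g^Tx+\|x\|h^Ta+\psi(a)\big]\le0\Big).
\]
\end{lemma}

Let $\lambda=\sqrt{2\log(P/k)}$ and $z=\sqrt{2\log(P/L)}$. Then $z\to\infty$, $z\le\lambda$ and $\mu_0\sim z$. For each $j$, solve the convex program
\[
\widehat x_j\in\arg\max\left\{y^Tx:\ \|x\|\le1,\ \|X_{-j}^Tx\|_\infty\le\lambda\right\}
\]
using only $(X_{-j},y)$. Set $W_j=X_j^T\widehat x_j/\|\widehat x_j\|$, and return the $L$ variables with the largest $|W_j|$.

If $\beta_j=0$, then $W_j\sim\Nc(0,1)$. The expected number of null variables with $|W_j|\ge z$ is at most $Pe^{-z^2/2}/z=o(L)$. As $k\le L/2$, with probability tending to one every $j$ with $|W_j|\ge z$ is returned. It remains to prove that $\Pr(|W_j|\ge z)\to1$ when $|\beta_j|\ge b$.

Write $y=X_{-j}\beta_{-j}+e$, where $e=w+\beta_jX_j\sim\Nc(0,\sigma_j^2I)$ and $\sigma_j^2=\sigma^2+\beta_j^2$. Let ${\cal V}$ be $\lambda$ times the subdifferential of the $\ell_1$ norm at $\beta_{-j}$. Define $c,\bar c\in(0,1)$ by $c^2+\bar c^2=1$ and $\bar c^2n=(1+\eps/2)k\lambda^2$. We claim that, with probability tending to one, some $x$ satisfies
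\begin{equation}
\|x\|\le1\,,\qquad e^Tx=c\|e\|\,,\qquad X_{-j}^Tx\in{\cal V}\,. \label{eq:cert}
\end{equation}

Rotate so that $e$ points along the first axis. Let $h_0^T$ be the first row of $X_{-j}$ and $G$ the remaining rows. Then~(\ref{eq:cert}) is solvable exactly when the compact convex set ${\cal V}-ch_0-\{G^Tx':\|x'\|\le\bar c\}$ contains zero. By separation, this is equivalent to
\[
\min_{\|a\|=1}\left[\bar c\|Ga\|+\max_{v\in{\cal V}}(v-ch_0)^Ta\right]\ge0\,.
\]
Apply Lemma~\ref{lem:gordon} conditionally on $h_0$, with the inner variable on the sphere of radius $\bar c$. The failure probability is at most
\[
2\,\Pr\left(\bar c\|g\|\le\mathrm{dist}(ch_0-\bar ch,{\cal V})\right).
\]
The vector $ch_0-\bar ch$ is standard Gaussian. Since $\E(|\xi|-\lambda)_+^2\le e^{-\lambda^2/2}$, its expected squared distance to ${\cal V}$ is at most $k(1+\lambda^2)+Pe^{-\lambda^2/2}=k(2+\lambda^2)$. The distance is $1$-Lipschitz, so it has variance at most one. Meanwhile $\bar c^2\|g\|^2=(1+\eps/2+o_\Pr(1))k\lambda^2$. This proves the claim.

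A solution $x$ of~(\ref{eq:cert}) is feasible for the convex program. Therefore
\[
e^T\widehat x_j\ge y^T\widehat x_j-\lambda\|\beta_{-j}\|_1\ge y^Tx-\lambda\|\beta_{-j}\|_1=c\|e\|\,.
\]
Solving the program to additive accuracy $\sigma$ changes this bound only by a factor $1-o_\Pr(1)$. We can write $X_j=(\beta_j/\sigma_j^2)e+(\sigma/\sigma_j)g_0$, where $g_0$ is standard Gaussian and independent of $(X_{-j},e)$. Thus
\[
|W_j|\ge(1-o_\Pr(1))\,c\sqrt n\,|\beta_j|/\sigma_j-O_\Pr(1)\,.
\]
For large $P$, the assumption $n\ge(1+\eps)n^*$ gives
\[
c^2n\ge\frac\eps2k\lambda^2+\left(1+\frac\eps2\right)\frac{\sigma^2z^2}{b^2}\ge\left(1+\frac\eps2\right)z^2\left(1+\frac{\sigma^2}{b^2}\right).
\]
Finally $\beta_j^2/\sigma_j^2\ge(1+\sigma^2/b^2)^{-1}$, so $|W_j|\ge(\sqrt{1+\eps/2}-o_\Pr(1))z$, uniformly in $\beta$ and $j$.

\section{Proof of Theorem~\ref{thm:corr}}
\label{app:corr}

Let $t=\gamma s/\sqrt{8n}$ and $\vartheta=t\sqrt r/s$, so that $\vartheta^2=\gamma^2r/(8n)\le\eps^2/32$. One \emph{trial} for variable $j$ is as follows. Draw a fresh sketch with $n$ rows, and call it $(X,y)$. Draw independent standard Gaussian columns $V_1,\ldots,V_{P-p}$ and a uniform subset $R$ of $r$ of their indices. Replace $X_j$ by
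\[
\widetilde X_j=X_j+t\sum_{i\in R}V_i\,,
\]
append all the $V_i$ to the design, and run $\Alg$. The trial succeeds if at least $(\alpha+\gamma/2)r$ members of $R$ are retained. We select $j$ if any of $T=\lceil p^{34/\eps}\rceil$ trials succeeds.

\smallskip
\noindent\emph{Null variables.} Let $j\notin S^*$. If $X_j$ were left unchanged, the input to $\Alg$ would be independent of $R$. Hoeffding's inequality for sampling without replacement would then bound the success probability by $e^{-\gamma^2r/2}$.

Given $(X_{-j},y,V,R)$, the column $X_j$ is Gaussian with covariance $s_j^2I$ for some $s_j\ge s$, and the replacement only shifts its mean. The likelihood ratio between the changed and unchanged experiments therefore has second moment
\[
\E\exp\left(\frac{t^2}{s_j^2}\Big\|\sum_{i\in R}V_i\Big\|^2\right)\le(1-2\vartheta^2)^{-n/2}\le e^{2n\vartheta^2}=e^{\gamma^2r/4}\,.
\]
By the Cauchy--Schwarz inequality, a trial succeeds with probability at most $e^{-\gamma^2r/8}\le p^{-37.5/\eps}$. A union bound over at most $pT$ trials shows that some null variable is selected with probability at most $1/p$.

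\smallskip
\noindent\emph{True variables.} Let $j\in S^*$. Given $R$, the new design is Gaussian with covariance $\Sigma'=H\Sigma_0H^T$, where $H=I+te_j\one_R^T$. We have
\[
\big\|\Sigma_0^{-1/2}H\Sigma_0^{1/2}-I\big\|_{\rm op}=t\sqrt{r(\Sigma^{-1})_{jj}}\le\vartheta\le\eps/3\,,
\]
so $(1-\eps)\Sigma_0\preceq\Sigma'\preceq(1+\eps)\Sigma_0$. The response is
\[
y=X_{-j}\beta^*_{-j}+\beta_j^*\widetilde X_j-t\beta_j^*\sum_{i\in R}V_i+w\,.
\]
This model is $(k+r)$-sparse and $|t\beta_j^*|\ge b$. The expected retained fraction of $R$ is thus at least $\alpha+\gamma$, and a trial succeeds with probability at least $\gamma/2$.

Let $f$ be the success probability given the sketch. Apply Lemma~\ref{lem:sketch} with parameters $(\eps/2,\gamma/2,p^{-2})$ in place of $(\kappa,\gamma,q)$. Then $\eta\ge p^{-33/\eps}$. The number of samples satisfies $N\ge n\ge1200\,\eps^{-3}\log p$, so $(2/\eps)e^{-\eps^2N/32}\le p^{-35/\eps}<\eta$, as the lemma requires. Hence $j$ is missed with probability at most $p^{-2}+e^{-\eta T}\le2p^{-2}$. Summing over $j\in S^*$ and adding the bound for the null variables gives a total error probability of at most $3/p$.

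\end{document}
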